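# An exact semilocal convergence threshold for an inexact Newton method, and a square-sum criterion for random corrections in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for operators with Lipschitz derivative when each step receives a correction bounded in terms of the squared step length. For every bounded, nonzero sequence of tolerances we find the exact threshold on the Kantorovich parameter $h$ that guarantees convergence in all Banach spaces. The error bounds are attained. In Hilbert space, for tolerances not exceeding the Lipschitz constant, we show that the condition $h\le 1/2$ suffices with high probability for random corrections, provided the sum of the biases and the sum of the squared tolerances are small. Both requirements are sharp up to absolute constants. An integral equation of Chandrasekhar type serves as an example.

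**AMS (MOS) Subject Classification Codes:** 65J15, 65H10, 47J25, 49M15

**Key Words:** Inexact Newton method, semilocal convergence, recurrent relations, optimal error bounds, random errors, Chandrasekhar equation.

## 1. Introduction

Throughout, $X$ and $Y$ are real Banach spaces, $D\subseteq X$ is open and convex, and $F\colon D\to Y$ is Fréchet differentiable. A solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

is sought by the inexact Newton method (INM) of Argyros [1],

$$y_n=x_n-J_nF(x_n),\qquad x_{n+1}=y_n-z_n,\qquad J_n=F'(x_n)^{-1}. \tag{1.2}$$

Let $L$ be a Lipschitz constant of $F'$, let $\|J_0\|\le\beta$ and $\|J_0F(x_0)\|\le\eta$, and put $h=L\beta\eta$. Argyros and Uko [5] used recurrent relations to treat corrections with $\|z_n\|\le\frac b2\|J_n\|\|y_n-x_n\|^2$. They also assumed a bound on $\|F'\|$. When $\beta\ge1$ or $b\ge L$, their condition forces $h\max\{1,b/L\}<0.3344$.

Inexact Newton methods have also been analysed by recurrent functions [3], center majorants [4] and restricted domains [2]. The last two refinements use additional information on $F$. Ferreira and Svaiter [7] allow a relative residual $(1-\sqrt{2h})/(1+\sqrt{2h})$, which vanishes linearly as $h\to1/2$. Ramos, Gameiro and Nolasco [15] allow absolute errors under a condition implying $h<1/6$. Perturbations near singular solutions are treated locally in [10, 11], under second order regularity assumptions.

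We obtain the following results, assuming that $D$ contains a specified ball about $x_0$. No bound on $\|F'\|$ is needed, and $b$ may depend on $n$.

* Theorem 1 gives the necessary and sufficient condition on the data for convergence in all Banach spaces. In particular, $(4L+b)\beta\eta\le2$ is sufficient.
* Theorem 3 goes past this threshold when $X$ is a Hilbert space and $b_n\le L$. It covers $h=1/2$, and it shows that unbiased random corrections are governed by $\sum b_n^2$ instead of $\sum b_n$.
* Theorem 6 finds, up to a constant factor, the distance from the Banach space threshold to $1/2$ when $b/L$ is constant and small.

Comparing a perturbed Newton sequence with the exact one is an old device of error analysis; see Lancaster [12]. We make this comparison exact in Banach spaces and nearly nonexpansive in Hilbert spaces.

Section 2 contains the convergence theorems. Section 3 deals with constant tolerances and an example.

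## 2. Semilocal convergence analysis of INM

We write $U(x,r)$ and $\bar U(x,r)$ for open and closed balls. Let $\beta,\eta,L>0$ and let $b_n\ge0$ be a bounded sequence. The hypotheses are

$$x_0\in D,\quad J_0\text{ exists},\quad \|J_0\|\le\beta,\quad \|J_0F(x_0)\|\le\eta, \tag{2.1}$$

$$\|F'(x)-F'(y)\|\le L\|x-y\|\quad(x,y\in D), \tag{2.2}$$

$$\|z_n\|\le\frac{b_n}2\|J_n\|\|y_n-x_n\|^2\quad\text{whenever } y_n\text{ is defined}. \tag{2.3}$$

Put $R=1/(L\beta)$, $\kappa_n=b_n/L$, $\kappa=\sup\kappa_n$ and, for $h\le1/2$, $s=\sqrt{1-2h}$. For $0\le a\le1/2$, $0\le u<1$ and $k\ge0$, define

$$P(a,u)=\frac{u(a+u/2)}{1-u},\qquad d(a,u)=a+u+P(a,u)=\frac{a+u-u^2/2}{1-u},$$

$$\Phi_k(a,u)=\frac1{1-a}\left(P(a,u)+\frac{k\,d(a,u)^2}{2(1-u)}\right).$$

These functions are nondecreasing in each variable. Starting from $h_0=h$, $r_0=1$, $u_0=0$, and as long as $u_n<1$, let

$$h_{n+1}=\frac{h_n^2}{2(1-h_n)^2},\qquad r_{n+1}=r_n(1-h_n),\qquad u_{n+1}=\Phi_{\kappa_n}(h_n,u_n). \tag{2.4}$$

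Here $1-r_n$ is Kantorovich's majorizing sequence, so $r_n\downarrow s$. Call $h\in(0,1/2]$ *admissible* if all $u_n<1$ and $u_n\to0$. Let $H$ be the supremum of the admissible numbers. It depends only on $(\kappa_n)$.

**Theorem 1.** *Let $\kappa>0$.*

*(a) The admissible numbers form the interval $(0,H)$, and $\dfrac2{4+\kappa}<H<\dfrac12$.*

*(b) Assume (2.1)–(2.3) and $h<H$. Assume also $\bar U(x_0,\tau)\subseteq D$, where $\tau=R\sup_n(1-r_n+r_nu_n)<R$. Then INM is well defined, stays in $\bar U(x_0,\tau)$, and converges to the only solution $x^*$ of (1.1) in $D\cap U(x_0,(1+s)R)$. Moreover*

$$\|x_n-x^*\|\le R\,(r_n-s+r_nu_n), \tag{2.5}$$

*and the right side is $O(q^{2^n})$ for some $q<1$.*

*(c) For any data with $h<H$ there are a quadratic operator on $\ell^1$ and corrections satisfying (2.1)–(2.3) such that (2.5) is an equality for every $n$ and $\sup\|x_n-x_0\|=\tau$. For any data with $h\ge H$ there are such an operator and corrections for which INM is well defined and diverges.*

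*Proof.* (a) We first show that

$$u_0,\dots,u_m<1\ \text{ and }\ d(h_m,u_m)\le\frac2{4+\kappa}\quad\Longrightarrow\quad h\text{ is admissible}. \tag{2.6}$$

Suppose $d=d(a,u)\le2/(4+\kappa)$, so that $\kappa d^2/2\le d(1-2d)$. Let $a'=a^2/(2(1-a)^2)$, let $u'=\Phi_k(a,u)$ with $k\le\kappa$, and put

$$\omega=au+\frac{u^2}2,\qquad a^\circ=\frac{d^2}{2(1-d)^2},\qquad u^\circ=\frac{d(1-2d)}{1-d}.$$

From $a+u\le d$ we get $(1-a)(1-u)\ge1-d$ and $2\omega\le d^2-a^2$. Hence

$$a'\le a^\circ-\frac\omega{(1-d)^2},\qquad u'\le u^\circ+\frac\omega{1-d}\le d.$$

The function $g(v)=(1+d)v-v^2/2$ is increasing and concave on $[0,1]$. It satisfies $a^\circ+g(u^\circ)=d$ and $g'(u^\circ)=(1-d+d^2)/(1-d)$. Therefore $a'+g(u')\le d-\omega d/(1-d)$, and

$$d(a',u')=d+\frac{a'+g(u')-d}{1-u'}\le d-\frac{u^3}2 .$$

Iterating this inequality gives $\sum u_n^3<\infty$, which proves (2.6). Taking $m=0$ shows that $2/(4+\kappa)$ is admissible.

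For $u\ge2/3$ we have $\Phi_k(a,u)\ge u^2/(2(1-u))\ge u$. So admissibility forces all $u_n<2/3$. At $h=1/2$ we have $h_n=1/2$ and $u_{n+1}\ge u_n+2u_n^2+\kappa_n/4$, so some $u_n$ exceeds $2/3$. By continuity the same holds for $h$ near $1/2$. Thus $H<1/2$.

By monotonicity the admissible numbers form an interval with left endpoint $0$. For admissible $h$ we have $d(h_n,u_n)\to0$, so (2.6) and continuity show that the interval is open. This proves (a). Letting $h\uparrow H$, we also obtain:

$$\text{at } h=H,\quad u_n\le2/3\text{ for all }n,\quad\text{and}\quad u_n\not\to0. \tag{2.7}$$

(b) Replace $F$ by $x\mapsto R^{-1}J_0F(Rx)$, and divide $D$, the iterates and the corrections by $R$. Then $F'(x_0)=I$, $L=\beta=R=1$, $\|F(x_0)\|\le h$, and (2.3) holds with $b_n=\kappa_n$. We use this normalization in all proofs. Write

$$T_x(y)=F(x)+F'(x)(y-x),\qquad N(x)=x-F'(x)^{-1}F(x).$$

For $x,y\in D$ we have $\|F(y)-T_x(y)\|\le\frac12\|y-x\|^2$. If also $\|x-x_0\|<1$, the Banach lemma gives $\|F'(x)^{-1}\|\le(1-\|x-x_0\|)^{-1}$.

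Kantorovich's theorem [13, 12.6.2] states the following. If $h\le1/2$ and $\bar U(x_0,1-s)\subseteq D$, the iterates $\bar x_0=x_0$, $\bar x_{n+1}=N(\bar x_n)$ exist and satisfy $\|\bar x_{n+1}-\bar x_n\|\le r_nh_n=r_n-r_{n+1}$. They converge to a zero $x^*$, which for $s>0$ is unique in $D\cap U(x_0,1+s)$. The theorem applies here because $1-s\le\tau\le1-s/3$.

Let $x\in D$ and $\|x-\bar x_n\|\le r_nu$ with $u<1$. The identity

$$F'(x)\big(\bar x_{n+1}-N(x)\big)=T_x(\bar x_{n+1})=[T_x(\bar x_n)-F(\bar x_n)]+[F'(x)-F'(\bar x_n)](\bar x_{n+1}-\bar x_n)$$

and the Banach lemma give

$$\|F'(x)^{-1}\|\le\frac1{r_n(1-u)},\quad \|N(x)-\bar x_{n+1}\|\le r_nP(h_n,u),\quad \|N(x)-x\|\le r_nd(h_n,u). \tag{2.8}$$

By (2.3), (2.8) and induction, $\|x_n-\bar x_n\|\le r_nu_n$ and $x_n\in\bar U(x_0,\tau)$ for all $n$. Since $\|\bar x_n-x^*\|\le r_n-s$, (2.5) follows. The rate follows from $h_{n+1}+u_{n+1}=O((h_n+u_n)^2)$ and $r_n-s=\sum_{j\ge n}r_jh_j$.

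(c) A normalized example is enough, since $x\mapsto LR^2F(x/R)$ then has the prescribed data. Let $h\le H$. Label the unit vectors of $\ell^1$ as $f_0,f_1,\dots,e_0,e_1,\dots$. Define a symmetric bilinear map $B$ by

$$B(f_n,f_n)=f_{n+1},\qquad B(f_k,f_n)=f_n,\qquad B(f_k,e_n)=e_n\qquad(k<n),$$

$$B(e_n,f_n)=B(e_n,e_{n+1})=e_{n+1},\qquad B(e_n,e_n)=-e_{n+1},$$

and let $B$ vanish on all other pairs of unit vectors. Then $\|B\|=1$. Take $x_0=0$ and

$$F(x)=x-hf_0-\tfrac12B(x,x).$$

Conditions (2.1) and (2.2) hold, and $T_x(y)=F(y)+\frac12B(y-x,y-x)$. Induction gives

$$\bar x_n=\sum_{k<n}r_kh_kf_k,\qquad F'(\bar x_n)f_n=r_nf_n,\qquad F(\bar x_n)=-r_n^2h_nf_n .$$

Suppose that $x_n=\bar x_n+r_nu_ne_n$, as is true for $n=0$. Then

$$F'(x_n)e_{n+1}=r_n(1-u_n)e_{n+1},$$

$$T_{x_n}(\bar x_{n+1})=T_{x_n}(\bar x_{n+1})-T_{\bar x_n}(\bar x_{n+1})=-r_n^2u_n(h_n+u_n/2)\,e_{n+1}.$$

Hence $y_n=\bar x_{n+1}+r_nP(h_n,u_n)e_{n+1}$, and all three estimates in (2.8) are equalities. The choice $z_n=-\frac{\kappa_n}2\|J_n\|\|y_n-x_n\|^2e_{n+1}$ gives $x_{n+1}=\bar x_{n+1}+r_{n+1}u_{n+1}e_{n+1}$. Since $x^*=\sum_k r_kh_kf_k$, both claimed equalities follow.

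At $h=H$ we have $\|x_{n+1}-x_n\|\ge su_n\not\to0$ by (2.7), so INM diverges. This example also satisfies (2.1) for every larger $h$. □

**Remark 2.** In [5] the letter $\eta$ denotes a bound on $\|F(x_0)\|$, so our $\eta$ may be taken to be $\beta$ times theirs. Their condition then reads $\beta\gamma\eta<0.33437\ldots$, with a constant $\gamma\ge\max\{b,L\beta\}$. If $\beta\ge1$ or $b\ge L$, it implies $(4+\kappa)h<1.68$, whereas Theorem 1 accepts $(4+\kappa)h\le2$.

In the remaining case the printed condition is not always sufficient. It holds for $F(x)=x^2/2-2x+5/2$ with $x_0=0$ and $b=0$, where $\beta=\gamma=1/2$ and $\eta=5/4$. Yet this $F$ has no real zero.

The example in (c) stays in $U(x_0,R)$, where $\|F'\|\le2/\beta$. So an added hypothesis $\|F'\|\le c$ with $c\ge2/\beta$ cannot raise the threshold.

We now turn to Hilbert spaces. The $z_n$ may be strongly measurable random vectors, and $\mathbb E_n$ denotes conditional expectation given $z_0,\dots,z_{n-1}$. Let $M$ be the least integer with $2^Ms\ge8$, with $M=\infty$ when $h=1/2$. Put

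$$V=\sum_{n<M}\kappa_n^2 .$$

**Theorem 3.** *There is an absolute constant $\delta>0$ with the following properties. Let $h\le1/2$ and $\kappa\le1$. In (a) and (b), let $X$ be a Hilbert space, and assume (2.1)–(2.3) and $\bar U(x_0,R)\subseteq D$.*

*(a) If $\sum_{n<M}\kappa_n\le\delta$, then INM is well defined and $\|x_n-x^*\|\le2^{1-n}R$ for all $n$. Here $x^*$ is the limit of Newton's method from $x_0$.*

*(b) Let the corrections be random, with*

$$\|\mathbb E_nz_n\|\le\frac{L\kappa_n'}2\|J_n\|\|y_n-x_n\|^2$$

*for constants $\kappa_n'\ge0$. If $\sum_{n<M}\kappa_n'\le\delta$ and $0<V\le\delta$, then the conclusion of (a) holds with probability at least $1-e^{-\delta/V}$.*

*(c) If $\sum_{n<M}\kappa_n>21$, there is an example in the Euclidean plane, satisfying (2.1)–(2.3) with $D=X$, in which INM does not converge to a solution. If $V>V_0>0$, there is such an example with $\mathbb E_nz_n=0$ in which INM converges to a solution with probability at most $200/V_0$.*

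The hypotheses remain true when $h$ is replaced by $1/2$. So we may use Kantorovich's estimates and (2.8) with $h_n=1/2$ and $r_n=2^{-n}$. In normalized form put $\mu=1-\|x^*-x_0\|\ge s$. From here on, all implied constants are absolute.

The next lemma rests on a rigidity property. When Kantorovich's estimates are nearly attained, one component of $F$ behaves like the real part of a complex square. Ingelstam's theorem on Hilbert algebras [9] is an algebraic relative of this fact, though we do not use it.

**Lemma 4.** *Let $X$ be a Hilbert space. Assume (2.1) and (2.2) in normalized form, $h\le1/2$, and $\bar U(x_0,1)\subseteq D$. Let $n\ge1$, $\rho=2^{-n}$ and $\varepsilon=\rho+\mu/\rho$. If $\|x-\bar x_n\|\le\rho/40$, $\|z\|\le\rho/40$ and $\|F(x+z)\|\le\rho^2$, then*

$$4\|N(x)-\bar x_{n+1}\|^2\le\|x-\bar x_n\|^2+O(\mathcal E),\qquad \mathcal E=\|z\|^2+\sqrt\varepsilon\,\rho^2 .$$

*Proof.* Put $y=N(x)$ and $\hat x=x+z$. By (2.8), $\|y-\bar x_{n+1}\|\le\rho/10$. Hence $y\in D$, and we may assume that $\varepsilon$ is below any given absolute constant.

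Translate so that $x^*=0$. Then $x_0=te$ with $\|e\|=1$ and $t=1-\mu$. Write $p=p_ee+p_\perp$ with $p_\perp\perp e$. From $\|\bar x_j-x_0\|\le1-2^{-j}$ we get $(\bar x_j)_e\ge2^{-j}-\mu$. Since also $\|\bar x_j\|\le2^{-j}$,

$$\|\bar x_j-2^{-j}e\|^2\le2^{1-j}\mu\le4\varepsilon\rho^2\qquad(|j-n|\le1). \tag{2.9}$$

Thus $\|x-\rho e\|\le\rho/20$, $\|\hat x-\rho e\|\le\rho/10$ and $\|y\|\le0.6\rho$. Note also that $\bar U(\rho e,\rho)\subseteq D$.

*Step 1: a convex function.* On $D$ define

$$\Psi(p)=\langle F(x_0)+p-x_0-F(p),e\rangle+\tfrac12\|p-x_0\|^2 .$$

By (2.2), $\Psi$ is convex and nonnegative, and its gradient is 2-Lipschitz. Also $\Psi(x_0)=0$ and $\Psi(0)\le\frac12-t+\frac12t^2=\frac12\mu^2$. So $\Psi\le\mu^2/2$ on the segment $[0,x_0]$.

A step of length $\mu/2$ against the gradient gives $0\le\frac12\mu^2-\frac12\mu\|\nabla\Psi\|+\frac14\mu^2$. Hence $\|\nabla\Psi\|\le3\mu/2$ on that segment. This also holds when $\mu=0$, since the segment then consists of minimum points. As $\mu\le\rho$, it follows that

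$$\chi(p):=\|p_\perp\|^2+2\mu\rho-\Psi(p)\ge0\qquad(p\in D,\ 0\le p_e\le t,\ \|p_\perp\|\le\rho). \tag{2.10}$$

The function $\chi$ is concave along $e$ and convex along directions orthogonal to $e$. Its gradient is 4-Lipschitz. By the definitions,

$$\langle F(p),e\rangle=\tfrac12\big(p_e^2-\|p_\perp\|^2\big)+\chi(p)+\big[\Psi(0)+\mu p_e-2\mu\rho\big]. \tag{2.11}$$

We have $\langle F'(0)e,e\rangle=\mu-\langle\nabla\Psi(0),e\rangle\le5\mu/2$ and $\|e-F'(0)e\|\le1$. Hence $\|F'(0)e\|^2\le5\mu$. Moreover $\varepsilon\ge2\sqrt\mu$, and $F(\hat x)$ and $F(y)$ are $O(\rho^2)$. Taylor's estimate at $0$ now gives

$$\|F'(0)e\|=O(\varepsilon),\qquad \|F'(0)\hat x\|+\|F'(0)y\|=O(\rho^2). \tag{2.12}$$

*Step 2: rigidity.* We claim that

$$\|p-\rho e\|\le\rho/3,\quad\|F'(0)p\|=O(\varepsilon\rho)\quad\Longrightarrow\quad\chi(p),\ \chi(p-z)=O(\mathcal E). \tag{2.13}$$

It is enough to prove $\chi(p)=O(\varepsilon\rho^2)$. Indeed $\chi(p\pm z)\ge0$ by (2.10), and $\chi(p-z)+\chi(p+z)\le2\chi(p)+4\|z\|^2$.

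If $p_\perp=0$, then $\chi(p)\le2\mu\rho$. Otherwise write $p=\sigma e+\omega v$, where $\omega>0$ and $v\perp e$ is a unit vector. By (2.12), $\omega\|F'(0)v\|=O(\varepsilon\rho)$.

On the rectangle $\sigma\le r\le t$, $|\lambda|\le\omega$, let $g=(g^1,g^2)$ be the components of $F(re+\lambda v)$ along $e$ and $v$. The derivative of $g$ is 1-Lipschitz. So, almost everywhere, $g''$ exists and is a symmetric bilinear map of norm at most one.

Evaluate $g''$ on the diagonal at $(2,\pm1)$, take the inner product with $(3,\pm4)$, and average over the two signs. This gives

$$12g^1_{rr}+3g^1_{\lambda\lambda}+16g^2_{r\lambda}\le25 .$$

Equivalently,

$$3\,\partial_\lambda^2\Psi(re+\lambda v)\ge\partial_rk-22,\qquad k=12g^1_r+16g^2_\lambda .$$

Since $F'(te)=I$, we have $k(t,\lambda)\ge28-28\omega$. The bounds on $F'(0)e$ and $F'(0)v$, with (2.2), give $\omega^2k(\sigma,\lambda)=O(\varepsilon\rho^2)$. Integrate over the rectangle with the weight $\omega-|\lambda|$, whose integral in $\lambda$ is $\omega^2$:

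$$3\int_\sigma^t\big[\Psi(re+\omega v)+\Psi(re-\omega v)-2\Psi(re)\big]\,dr\ge6\omega^2-O(\varepsilon\rho^2).$$

Since $\Psi(re)\ge0$, this yields

$$\int_\sigma^t\big[\chi(re+\omega v)+\chi(re-\omega v)\big]\,dr=O(\varepsilon\rho^2).$$

Both summands are nonnegative and concave in $r$. The integral is therefore at least $\frac12(t-\sigma)\chi(p)$, and (2.13) follows.

*Step 3: the Newton equation along $e$.* Applying (2.13) at $p=\hat x$ gives $\chi(\hat x),\chi(x)=O(\mathcal E)$. Hence $\langle\nabla\chi(x),z\rangle=O(\mathcal E)$.

Write $y-\hat x=10(q_1+q_2)$ with $q_1\parallel e$ and $q_2\perp e$. Then $\|q_i\|\le0.17\rho$, and $\|F'(0)q_i\|=O(\varepsilon\rho)$ by (2.12). Applying (2.13) at $\hat x\pm q_i$ gives $\chi(x\pm q_i)=O(\mathcal E)$.

By concavity or convexity, $\langle\nabla\chi(x),q_i\rangle$ lies between $\chi(x)-\chi(x-q_i)$ and $\chi(x+q_i)-\chi(x)$. Consequently

$$\chi(x)+\langle\nabla\chi(x),y-x\rangle=O(\mathcal E).$$

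Put $\xi=2y-x$. By (2.11), the equation $\langle T_x(y),e\rangle=0$ becomes

$$\langle x,\xi\rangle=2x_e\xi_e+O(\mathcal E). \tag{2.14}$$

*Step 4: conclusion.* Let $a=\bar x_{n-1}$ and $m=(a+x)/2$. Then $\|y-m\|\ge0.8\rho>\frac12\|a-x\|$. Choose $p\in[m,y]$ with $\|p-m\|=\frac12\|a-x\|$. By the parallelogram law,

$$\|T_a(p)-T_x(p)\|\le\tfrac12\|p-a\|^2+\tfrac12\|p-x\|^2=\tfrac12\|a-x\|^2 .$$

The map $T_a-T_x$ is $\|a-x\|$-Lipschitz, so $\|T_a(y)-T_x(y)\|\le\|a-x\|\|y-m\|$. Here $T_x(y)=0$, $T_a(y)=F'(a)(y-\bar x_n)$ and $\|F'(a)^{-1}\|\le1/(2\rho)$. Using (2.9), we get

$$2\rho\|x+\xi-2\rho e\|\le\|x-2\rho e\|\,\|\xi-2\rho e\|+O(\sqrt\varepsilon\rho^2).$$

Squaring and expanding gives

$$8\rho^2\big(\langle x,\xi\rangle-2x_e\xi_e\big)+4\rho\|x\|^2\xi_e+\big(4\rho x_e-\|x\|^2\big)\|\xi\|^2\le O(\sqrt\varepsilon\rho^4).$$

Since $0.95\rho\le x_e\le\|x\|\le1.05\rho$, this and (2.14) imply $\rho\xi_e\le-0.6\|\xi\|^2+O(\mathcal E)$. Using (2.14) again,

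$$\|2y-\rho e\|^2-\|x-\rho e\|^2=(4x_e-2\rho)\xi_e+\|\xi\|^2+O(\mathcal E)\le-0.08\|\xi\|^2+O(\mathcal E).$$

By (2.9), replacing $\rho e$ by $2\bar x_{n+1}$ in the first norm and by $\bar x_n$ in the second costs $O(\mathcal E)$. □

*Proof of Theorem 3.* We prove (a) and (b) together. In case (a) take $\kappa_n'=\kappa_n$ and $\mathbb E_nz_n=z_n$, and note that $V\le\delta$. Let $0<\theta\le1/40$ and $\delta\le\theta^2/512$ be constants to be fixed below. Then $\kappa_n\le1/40$ for $n<M$.

Let $K\le M$ be the least integer with $2^K\mu\ge8$, with $K=\infty$ if $\mu=0$. The numbers $\varepsilon_n=2^{-n}+2^n\mu$ satisfy $\sum_{n<K}\varepsilon_n^{1/12}=O(1)$. Put

$$v_n=2^n\|x_n-\bar x_n\|,\qquad w_n=2^{n+1}(y_n-\bar x_{n+1}),\qquad\zeta_n=2^{n+1}z_n .$$

Then $v_0=0$, $w_0=0$ and $v_{n+1}=\|w_n-\zeta_n\|$.

Suppose $n<K$ and $v_0,\dots,v_n\le\theta$. Since $d(1/2,1/40)<0.6$, (2.8) gives

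$$\|w_n\|^2\le v_n^2+5\theta^3,\qquad\|\zeta_n\|\le\kappa_n,\qquad\|\mathbb E_n\zeta_n\|\le\kappa_n',\qquad\|F(y_n)\|\le4^{-n-1}.$$

For $n\ge1$, Lemma 4 applies with $x=x_n$ and $z=z_{n-1}$. It gives a second bound for $\|w_n\|^2$. Combining the two by $\min\{A,B\}\le A^{5/6}B^{1/6}$, we find

$$\|w_n\|^2\le v_n^2+O\big(\kappa_{n-1}^2+\theta^{5/2}\varepsilon_n^{1/12}\big).$$

Define $\nu_n=-2\langle w_n,\zeta_n-\mathbb E_n\zeta_n\rangle$ under the above supposition, and $\nu_n=0$ otherwise. These are martingale differences with $|\nu_n|\le8\theta\kappa_n$, and they vanish in case (a). Under the supposition, $v_{n+1}^2\le\|w_n\|^2+\kappa_n^2+4\theta\kappa_n'+\nu_n$. Summing gives

$$v_{n+1}^2\le C(\theta^{5/2}+\delta)+\sum_{j\le n}\nu_j$$

with $C$ absolute. Fix first $\theta$ and then $\delta$ so that $C(\theta^{5/2}+\delta)\le\theta^2/2$.

The maximal Azuma–Hoeffding inequality [6] states that martingale differences with $|\nu_j|\le c_j$ satisfy $\mathbb P(\sup_n\sum_{j\le n}\nu_j>a)\le\exp(-a^2/(2\sum c_j^2))$. Hence all partial sums are at most $\theta^2/2$, except on an event of probability at most $\exp(-\theta^2/(512V))\le e^{-\delta/V}$. In case (a) there is no exceptional event.

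Outside that event, induction gives $v_n\le\theta$, and so $\|x_n-x^*\|\le2^{1-n}$, for all finite $n\le K$. If $K<\infty$, then $\|x_K-x^*\|\le\mu/4$. Whenever $\alpha=\|x_n-x^*\|\le\mu/4$, we have $\|J_n\|\le4/(3\mu)$ and $\|y_n-x^*\|\le2\alpha^2/(3\mu)\le\alpha/6$. Since $\kappa_n\le1$,

$$\|x_{n+1}-x^*\|\le\frac2{3\mu}\Big(1+\frac{49}{36}\Big)\alpha^2\le\frac\alpha2 .$$

This completes (a) and (b).

(c) If $h=1/2$, decrease $h$ slightly; the strict hypotheses persist. So assume $s>0$. We may also assume $K:=M-8>0$, since otherwise $\sum_{n<M}\kappa_n\le8$ and $V\le8$, and there is nothing to prove.

On $\mathbb C=\mathbb R^2$ take $F(x)=(x^2-s^2)/2$ and $x_0=1$. Then $y_n=\frac12x_n(1+\lambda_n)$ with $\lambda_n=s^2/x_n^2$, and $\operatorname{Re}y_n$ has the sign of $\operatorname{Re}x_n$. Let $z_n=0$ for $n\ge K$. For $n<K$ put

$$x_{n+1}=y_n(1\pm i\tan\gamma_n),\qquad\gamma_n=\min\{\kappa_n/8,\ \pi/2-|\arg y_n|\}.$$

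We have $s<2^{-K-4}$ and $|x_{n+1}|\ge|y_n|$. By induction, $|x_n|\ge2^{-n-1}$ and $|\lambda_n|\le4^{n-K-3}$ for $n<K$. Hence $\sum_{n<K}|\lambda_n|<1/100$ and $\sum_{n<K}|\arg y_n-\arg x_n|<1/50$. Condition (2.3) holds because

$$|z_n|\le0.07\kappa_n|x_n|\le\tfrac18\kappa_n|x_n|\,|1-\lambda_n|^2 .$$

Once an iterate is purely imaginary, the sequence stays on the imaginary axis or breaks down. It then cannot converge to $\pm s$.

First choose each sign so as to increase $|\arg|$. If the axis is never reached, then $\sum_{n<K}\kappa_n/8\le\pi/2+1/50$. This implies $\sum_{n<M}\kappa_n<21$, which proves the first assertion.

Next choose independent fair signs, so that $\mathbb E_nz_n=0$. From $\mathbb E(\arg x_{n+1})^2=\mathbb E(\arg y_n)^2+\mathbb E\gamma_n^2$ we obtain

$$\sum_{n<K}\mathbb E\gamma_n^2\le\pi^2/4+\pi/50<2.6 .$$

Let $T$ count the indices $n<K$ with $0<\pi/2-|\arg y_n|\le\kappa_n/8$. Each such step lands on the axis with conditional probability $1/2$, so $\mathbb ET\le2$. If the axis is never reached, then $V\le64\sum_{n<K}\gamma_n^2+T+8$. The right side has expectation below $200$, and Markov's inequality finishes the proof. □

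**Remark 5.** Parts (a) and (b) of Theorem 3 fail in $\ell^1$. Take $h=1/2$, an arbitrarily small $\kappa_0>0$, and $\kappa_n=0$ for $n\ge1$. Theorem 1(c) gives a divergent example. If $z_0$ is given a random sign, the corrections are unbiased and divergence still has probability at least $1/2$.

## 3. Special cases and applications

Let $b_n=b>0$ be constant, as in [5], and write $H=H(\kappa)$.

**Theorem 6.** *For all $\kappa>0$ we have $2/(4+\kappa)<H(\kappa)\le2/(1+\kappa)$. There are absolute constants $c_1,c_2>0$ such that, for all sufficiently small $\kappa$,*

$$c_1\,\kappa^{(\ln2)/2}\,4^{-\pi/\sqrt{2\kappa}}\le1-2H(\kappa)\le c_2\,\kappa^{(\ln2)/2}\,4^{-\pi/\sqrt{2\kappa}} .$$

*Proof.* By (2.4), $h_{n+1}+u_{n+1}\ge\frac{1+\kappa}2(h_n+u_n)^2$. Together with Theorem 1(a), this proves the first assertion.

For the second we estimate the time needed to pass a nearly parabolic fixed point, as in the theory of intermittency [14]. Put

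$$\phi(u)=\Phi_\kappa(\tfrac12,u)=u+\frac{2u^2}{1-u}+\frac{\kappa(1+2u-u^2)^2}{4(1-u)^3},$$

$$Q(u)=2u^2+\frac\kappa4,\qquad W(u)=\int_u^8\frac{1+v}{Q(v)}\,dv .$$

Integration gives

$$W(0)=\frac\pi{\sqrt{2\kappa}}+\frac14\ln\frac1\kappa+O(1). \tag{3.1}$$

Let $0\le u\le2/3$ and let $\kappa$ be small. Then $u+Q\le\phi(u)\le4$. Since $\kappa u=O(\sqrt\kappa\,Q)$, we have $\phi(u)-u=Q\cdot(1+u+O(Q+\sqrt\kappa))$. Also $-W''=1/Q-4u(1+u)/Q^2$ and $W'''=O(Q^{-2})$. In Taylor's formula the terms $2u$ and $-2u$ cancel, leaving

$$W(\phi(u))=W(u)-1+O\big(Q(u)+\sqrt\kappa\big). \tag{3.2}$$

Take $h=H$ and write $s=\tanh\vartheta$. Then (2.4) gives the classical formula $1-2h_n=\tanh^2(2^n\vartheta)$; compare [8]. By (3.1), it suffices to show that $\vartheta$ is comparable to $2^{-W(0)}$.

*Upper bound.* Let $\bar u_0=0$ and $\bar u_{n+1}=\phi(\bar u_n)$. Let $m$ be the last index with $\bar u_m\le1/8$. Both $\sum_{n\le m}Q(\bar u_n)$ and $W(\bar u_{m+1})$ are $O(1)$. Summing (3.2) therefore gives $m=W(0)+O(1)$.

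If $2^m\vartheta\ge2$, then $h_m\le1/8$ and $u_m\le\bar u_m\le1/8$, so $d(h_m,u_m)\le2/7$. By (2.6), $H$ would be admissible, which it is not. Hence $\vartheta<2^{1-m}$.

*Lower bound.* Let $K=\lfloor\log_2(1/\vartheta)\rfloor$. By (2.7), all $u_n\le2/3$. The inequality $\Phi_\kappa(a,u)\ge\frac{(2a)^2}{2(1-a)}\phi(u)$ gives

$$u_{n+1}\ge\lambda_n\phi(u_n),\qquad\lambda_n=1-3\cdot4^{n-K}\qquad(n<K).$$

Hence $Q(u_n)\le u_{n+1}-u_n+4(1-\lambda_n)$, and $\sum_{n<K}Q(u_n)=O(1)$.

For $0<u\le4$, integration over $[u,2u]$ shows that $W(u)\ge-uW'(u)/4$. So $u^4W(u)$ is nondecreasing there, and $W(u_{n+1})\le\lambda_n^{-4}W(\phi(u_n))$. Put $\Lambda_n=\prod_{j<n}\lambda_j^4\ge1-4^{n-K+1}$. Then (3.2) gives

$$\Lambda_{n+1}W(u_{n+1})\le\Lambda_nW(u_n)-\Lambda_n+O\big(Q(u_n)+\sqrt\kappa\big).$$

Summing over $n<K$ yields $K\le W(0)+O(1+K\sqrt\kappa)$, and hence $K\le W(0)+O(1)$. Since $\vartheta>2^{-K-1}$, the proof is complete. □

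Theorems 3 and 6 determine the order of the largest permissible value of $\ln(1/(1-2h))$ as $\kappa\to0$.

| Spaces | Corrections | Order |
|---|---|---|
| All Banach spaces | Arbitrary, subject to (2.3) | $\kappa^{-1/2}$ |
| All Hilbert spaces | Arbitrary, subject to (2.3) | $\kappa^{-1}$ |
| All Hilbert spaces | Unbiased, subject to (2.3), with a fixed success probability in $(0,1)$ | $\kappa^{-2}$ |

**Example 7.** As in [5], take $X=Y=C[0,1]$ with the maximum norm, $x_0=1$, and

$$F(x)(\sigma)=x(\sigma)-1-\lambda x(\sigma)\int_0^1\frac\sigma{\sigma+t}\,x(t)\,dt .$$

Let $D=X$ and $0<\ell=\lambda\ln2<1/2$. The integral operator has norm $\ln2$. So we may take

$$L=2\ell,\qquad\beta=\frac1{1-2\ell},\qquad\eta=\beta\ell,\qquad h=\frac{2\ell^2}{(1-2\ell)^2}.$$

For $\lambda=1/4$ we get $h=0.1406\ldots$. With these constants the condition of [5] requires $b<0.824$. The criterion $(4+\kappa)h\le2$ admits every $b\le3.54$.

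For $\lambda=0.34$ we get $h=0.3974\ldots$, and the condition of [5] fails for every $b$. Theorem 1 admits every $b\le L$. This includes Chebyshev's method, for which $z_n=\frac12J_nF''(x_n)(y_n-x_n)^2$.

## Conclusion

For the data $\beta,\eta,L,(b_n)$, Theorem 1 gives a convergence condition, a ball and error bounds that cannot be improved in the class of all Banach spaces. In Hilbert spaces with $b_n\le L$, Theorem 3 identifies the permissible bias and the permissible random error up to absolute constants. We have not computed $\delta$, and the best constants in Theorem 3 are not determined here.
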